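# A logarithmic threshold for non-commutative functions in strongly convergent random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong convergence is defined by testing non-commutative polynomials. Yin showed that it extends to rational functions whose domain contains the limit, and asked about analytic functions.

We consider non-commutative functions of $m\ge2$ Hermitian contractions, and determine how fast their regularity may deteriorate with the matrix size $N$. A nondecreasing bound $L_N$ on the operator norm Lipschitz constants guarantees that strong convergence is preserved if and only if $\sum L_N/(N\log^2N)<\infty$. When the series diverges, a single function, entire at each size and obeying the bound, destroys convergence along a suitable sequence at every strong limit of such matrices. For functions that are holomorphic and uniformly bounded within distance $\rho_N$ of the Hermitian contractions, the critical order of $\rho_N$ is $\log\log\log N/\log N$. We also construct an entire free holomorphic function whose values at GUE matrices diverge almost surely. If the function may depend on the GUE sample, divergence occurs with Lipschitz constants $O(\log N)$.

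## 1. Introduction

Voiculescu [Voi91] proved that the normalized trace of a polynomial in independent GUE matrices converges to the trace of that polynomial in free semicircular elements. Haagerup and Thorbjørnsen [HT05] proved that the norm also converges, almost surely. In general, self-adjoint tuples $x^{(n)}$ in $C^*$-probability spaces with faithful traces *converge strongly* to $x$ if the trace and norm of $p(x^{(n)})$ converge to those of $p(x)$ for every polynomial $p$.

Yin [Yin17] showed that $p$ can be replaced by any rational expression whose domain contains $x$. That paper ends by noting that all continuous functions are allowed in one variable, and by asking whether non-commutative analytic functions are allowed in several.

Later, Collins, Mai, Miyagawa, Parraud and Yin [CMMPY21] obtained convergence in distribution for unbounded rational functions, under a regularity condition on the limit. Norm convergence is available for functions that are uniform limits of polynomials. This is the setting of Hadwin's continuous functions of operators [Had78, HKM03], and approximation theorems for analytic functions are given in [AM15, AuM21]. Jekel, Nikitopoulos and Parraud [JNP26] prove strong convergence of certain multimatrix models for a completion of the trace polynomials. These approximation results and function spaces rest on control that is independent of the dimension. In the other direction, Pascoe [Pas19] found an entire free holomorphic function that is unbounded on the row ball. We ask how much dependence on the dimension strong convergence can tolerate.

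Fix $m\ge2$, and put $\|Z\|=\max_i\|Z_i\|$ for a tuple of matrices. Let $K_N$ be the set of $m$-tuples of Hermitian $N\times N$ contractions. Write $K=\bigsqcup_NK_N$ and $\|f\|_K=\sup_{X\in K}\|f(X)\|$, and set
$$T_N(\rho)=\{Z\in M_N(\mathbb C)^m:\operatorname{dist}(Z,K_N)<\rho\}.$$
Scalars are identified with multiples of the identity.

**Definition 1.** An *nc function* is a map $f$ on $K$, with $f(K_N)\subseteq M_N(\mathbb C)$, that respects direct sums and unitary conjugation. Its Lipschitz constant on $K_N$ is denoted by $\operatorname{Lip}_N(f)$. We say that $f$

- is *entire* if each $f|_{K_N}$ extends holomorphically to $M_N(\mathbb C)^m$;
- has *width* $(\rho_N)$ if each $f|_{K_N}$ extends holomorphically to $T_N(\rho_N)$, with a bound independent of $N$;
- is *tame* if it is a uniform limit of polynomials on $K$;
- is *wild* if $0\le f\le1$ on $K$ and, for all $X\in K$, $\varepsilon>0$ and $t\in\{0,1\}$, there are an identity matrix $I$ and $Y\in K$ with $\|Y-X\otimes I\|<\varepsilon$ and $f(Y)=t$.

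A tame function preserves strong convergence. Indeed, if $x$ is a tuple of self-adjoint contractions on a Hilbert space, compression to finite-dimensional subspaces gives $\|p(x)\|\le\|p\|_K$. So $f(x)\in C^*(x)$ is well defined. The approximation argument of [Yin17] then shows that $(x^{(n)},f(x^{(n)}))$ converges strongly to $(x,f(x))$ whenever the contractions $x^{(n)}$ converge strongly to $x$.

A wild function fails at every strong limit of matrices in $K$. If $X^{(n)}\in K$ converges strongly to $x$, we can choose $Y^{(n)}$ within $1/n$ of some $X^{(n)}\otimes I$ so that $f(Y^{(n)})$ alternates between $0$ and $1$. Then $Y^{(n)}$ converges strongly to $x$, but neither the trace nor the norm of $f(Y^{(n)})$ converges.

To state the main theorem, put
$$\omega_N=\frac{\log\log\log N}{\log N}\qquad(N\ge16).$$

**Theorem A.** *Let $m\ge2$, let $(L_N)$ be positive and nondecreasing, and let $(\rho_N)$ be positive. Consider the series*
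$$\sum_{N\ge2}\frac{L_N}{N\log^2N}.\tag{1}$$

1. *If (1) converges, every nc function with $\operatorname{Lip}_N(f)\le L_N$ for all $N$ is tame.*
2. *If (1) diverges, there is a wild entire nc function with $\operatorname{Lip}_N(f)\le L_N$ for all $N$.*
3. *If $\liminf\rho_N/\omega_N>16\log m$, every nc function of width $(\rho_N)$ is tame.*
4. *If $\rho_N=o(\omega_N)$, there is a wild entire nc function of width $(\rho_N)$.*

For example, Lipschitz constants of order $\log N/(\log\log N)^{1+\varepsilon}$ suffice, while order $\log N/\log\log N$ does not, even for entire functions.

The examples in parts 2 and 4 are the main contribution. An exact polynomial identity for $M_N(\mathbb C)$ has degree at least $2N$, which is far too large for these bounds. We use approximate identities of degree $O(\log N)$, arranged so that any finite number of them take the value $1$ at one common matrix tuple. Averaging over many scales then produces both thresholds.

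For random matrices, let $X^{(N)}$ be an $m$-tuple of independent $N\times N$ GUE matrices. We scale them so that each entry of their semicircular limit $s$ has spectrum $[-\frac12,\frac12]$. Almost surely $X^{(N)}\in K$ for large $N$, and part 1 has the following consequence.

**Corollary 1.** *Almost surely, $f(X^{(N)})$ converges to $f(s)$ in trace and in norm, simultaneously for all nc functions with $\operatorname{Lip}_N(f)=O(\log N/(\log\log N)^{1+\varepsilon})$ for some $\varepsilon>0$.*

Analyticity cannot replace this hypothesis, and the bound cannot be raised to $O(\log N)$.

**Theorem B.** *Let $m\ge2$, and consider the property*
$$0\le f\le1\text{ on }K,\qquad\liminf_N\|f(X^{(N)})\|=\liminf_N\|f(X^{(N)})-1\|=0.\tag{2}$$

1. *There is a deterministic function $f$, free holomorphic on all matrix tuples, for which (2) holds almost surely.*
2. *There is an absolute constant $C$ such that, for almost every sample $(X^{(N)})_N$, some entire nc function $f$ depending on the sample satisfies (2) and $\operatorname{Lip}_N(f)\le C\log(2N)$ for all $N$.*

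Here *free holomorphic* has the meaning of Agler and McCarthy [AM15]. The function respects direct sums and similarities, and each point lies in a set $\{Z:\|\delta(Z)\|<1\}$, with $\delta$ a matrix of polynomials, on which the function is bounded over all sizes.

Section 2 constructs the polynomials that we need. Theorem A is proved in Section 3 and Theorem B in Section 4.

## 2. Approximate polynomial identities and their peak points

All indeterminates are self-adjoint, so $p^*(Z)=p(Z^*)^*$ for a complex tuple $Z$. A fixed polynomial is bounded and Lipschitz on $\{\|Z\|\le R\}$, with constants independent of the size. A *symmetry* is a Hermitian unitary matrix.

Write $L(t)=L_{\lceil t\rceil}$. For every $b>1$, the series (1) and the two series
$$\sum_n\frac{L(b^n)}{n^2},\qquad\sum_k\frac{L(b^{2^k})}{2^k}\tag{3}$$
converge or diverge together. This follows from monotonicity, by comparing each with $\int_1^\infty L(b^u)u^{-2}\,du$.

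We first work with seven indeterminates $z_1,\dots,z_7$. Put $u_0=z_1z_2$ and $u_1=z_3z_4$. For a binary string $w=b_1\cdots b_n$, define
$$u_w=u_{b_1}\cdots u_{b_n},\qquad c_w=(z_7u_wz_5u_w^*)^2.$$
Given signs $\chi_w\in\{-1,1\}$, let
$$p_n=2^{-n}\sum_{|w|=n}\chi_wc_w.$$
This polynomial is homogeneous of degree $8n+4$ and has norm at most $1$ on contractions.

**Lemma 1.** *There are $n_0\ge4$ and a choice of signs such that $\|p_n(W)\|\le2^{-n/4}$ whenever $n\ge n_0$ and $W$ is a tuple of complex contractions of size at most $2^{n/5}$.*

*Proof.* By adding a zero summand, it suffices to treat the size $N=\lfloor2^{n/5}\rfloor$. Put $\theta=2^{-n/4}$, and choose the signs independently and uniformly.

The triples $(W,\xi,\eta)$ with $\xi,\eta\in\mathbb C^N$ and $\|W\|,\|\xi\|,\|\eta\|\le1$ form the unit ball of a real normed space of dimension at most $18N^2$. On this ball, $\operatorname{Re}\langle p_n(W)\xi,\eta\rangle$ is $(8n+6)$-Lipschitz. For $\gamma=\theta/(16n+12)$, the ball has a $\gamma$-net of cardinality at most
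$$(3/\gamma)^{18N^2}\le\exp\big(O(n2^{2n/5})\big).$$
At each net point, Hoeffding's inequality bounds the probability of a value above $\theta/2$ by $\exp(-2^n\theta^2/8)=\exp(-2^{n/2}/8)$. For large $n$, some choice of signs therefore gives at most $\theta/2$ on the net, and at most $\theta$ on the ball. Different $n$ involve different signs. ∎

Fix these signs. Let $n\ge n_0$, let $W,W'$ have size $N$ with $\|W\|\le1$, and put $r=\|W'-W\|$. Since $\deg p_n\le9n$, telescoping each monomial gives
$$\|p_n(W')-p_n(W)\|\le\begin{cases}e^{9nr}-1&\text{always},\\9nr&\text{if }\|W'\|\le1.\end{cases}\tag{4}$$
At small sizes we have a better bound:
$$\|p_n(W')-p_n(W)\|\le400\,r\,e^{-n/8}\quad\text{if }N\le2^{n/5}\text{ and either }r\le\tfrac1{200}\text{ or }\|W'\|\le1.\tag{5}$$
Indeed, homogeneity bounds $p_n$ by $2^{-n/4}e^{9n/200}\le e^{-n/8}$ on the ball of radius $1+\frac1{200}$. The Schwarz lemma on the complex line through $W$ and $W'$ gives (5) for $r\le\frac1{200}$. The remaining case follows directly from Lemma 1.

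The next lemma gives the common peak point. Random commutation signs go back to Speicher [Spe92]. Short words reaching many anticommuting generators are used by Slofstra [Slo18] to prove lower bounds on dimension.

**Lemma 2.** *There are $7$-tuples of symmetries $S^{(k)}$, $k\ge1$, with the following properties.*

1. *$p_n(S^{(k)})=1$ for $n_0\le n\le k$.*
2. *For every $M\ge1$, some polynomial $g$ vanishes on all complex tuples of size at most $M$ and satisfies $g(S^{(k)})=1$ for all $k\ge M$.*

*Proof.* Let $\Omega$ be the set of binary strings of length at most $k$, including the empty string $\emptyset$. For $b=0,1$, extend the injection $w\mapsto bw$, defined for $|w|<k$, to a permutation $\pi_b$ of $\Omega$.

Permutations of $\Omega$ act on $(\mathbb C^2)^{\otimes\Omega}$ by moving the factors. Every permutation is a product of two permutations of order at most two. So there are symmetries $S_1,\dots,S_4$ such that $S_1S_2$ implements $\pi_0$ and $S_3S_4$ implements $\pi_1$. With $\sigma_x^w,\sigma_z^w$ denoting the Pauli matrices on the factor $w$, put
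$$S_5=\sigma_x^\emptyset,\qquad S_6=\sigma_z^\emptyset,\qquad S_7=\prod_{w\in\Omega,\ \chi_w=-1}\sigma_z^w.$$
At this tuple, $u_wz_5u_w^*$ and $u_wz_6u_w^*$ take the values $\sigma_x^w$ and $\sigma_z^w$. Hence $c_w$ takes the value $(S_7\sigma_x^w)^2=\chi_w$, which proves the first assertion.

For the second, fix $M$ strings of length at most $M$, and put $\nu=2^M$. The Pauli matrices on these factors generate a unital copy of $M_\nu(\mathbb C)$. Thus there are polynomials $H_{ab}$, independent of $k\ge M$, whose values at $S^{(k)}$ are its matrix units.

By the Amitsur–Levitzki theorem [AL50], the standard polynomial $\operatorname{St}_{2d}=\sum_\pi\operatorname{sgn}(\pi)y_{\pi(1)}\cdots y_{\pi(2d)}$ vanishes on matrices of size at most $d$. So
$$g=\sum_{a=1}^\nu H_{a1}\operatorname{St}_{2\nu-2}(H_{12},H_{22},H_{23},H_{33},\dots,H_{\nu-1,\nu},H_{\nu\nu})\,H_{\nu a}$$
vanishes at sizes up to $\nu-1\ge M$. At $S^{(k)}$, only the displayed order of the arguments has a nonzero product, and that product is the $(1,\nu)$ matrix unit. Hence $g(S^{(k)})=1$. ∎

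Every finite convex combination of the $p_n$ also equals $1$ at $S^{(k)}$ for large $k$. We now choose combinations that vary slowly at every size.

**Lemma 3.** *Let $\eta>0$. In each of the following statements, $P$ is a finite convex combination of the $p_n$, $n\ge n_0$.*

1. *If (1) diverges, there is a $P$ that is $\eta L_N$-Lipschitz on contractions of size $N$, for every $N$.*
2. *There is a $P$ such that, at every size $N\ge16$, the conditions $\|W\|\le1$ and $\|W'-W\|\le\omega_N/100$ imply*
$$\|P(W')-P(W)\|\le\eta,\qquad\omega_N\|P(W)\|\le\eta.$$

*Proof.* For the first statement, put $\lambda_n=L(2^{n/5})$ and $\beta_n=(\lambda_n-\lambda_{n-1})/n\ge0$. Summation by parts and (3) give $\sum\beta_n=\infty$. Choose $n_1\ge n_0$ with $400e^{-n_1/8}\le\eta L_1/2$. Then choose $n_2$ with $\Sigma=\sum_{n=n_1}^{n_2}\beta_n\ge18/\eta$, and let
$$P=\Sigma^{-1}\sum_{n=n_1}^{n_2}\beta_np_n.$$
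At size $N$, the terms with $2^{n/5}\ge N$ contribute at most $\eta L_1/2$ to the Lipschitz constant, by (5). By (4), the others contribute at most
$$\frac9\Sigma\sum_{n\ge n_1,\ 2^{n/5}<N}(\lambda_n-\lambda_{n-1})\le\frac{9L_N}\Sigma\le\frac{\eta L_N}2.$$

For the second statement, take
$$P=\Sigma^{-1}\sum_{j=j_1}^{j_2}\frac{p_{2^j}}j,\qquad\Sigma=\sum_{j=j_1}^{j_2}\frac1j,$$
and put $n_1=2^{j_1}$. We have $\|P(W)\|\le2^{-n_1/4}$ for $N\le2^{n_1/5}$, and $\|P(W)\|\le1$ always. Also $0<\omega_N<\frac12$ and $\omega_N\to0$. So $\omega_N\|P(W)\|\le\eta$ for all $N\ge16$ once $j_1$ is large.

Fix $N$, and let $J$ be the largest integer with $2^J<5\log_2N$. By (5), the terms with $j>J$ contribute at most $2e^{-n_1/8}$ to $\|P(W')-P(W)\|$. Since $2^J/8<\log N<2^J$, we have $\omega_N\le8\cdot2^{-J}\log J$. For $j\le J$, (4) and convexity of the exponential therefore give
$$\|p_{2^j}(W')-p_{2^j}(W)\|\le\exp(2^{j-J}\log J)-1\le2^{j-J}J.$$
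As $J/j\le1+J-j$, these terms contribute at most
$$\Sigma^{-1}\sum_{i\ge0}(1+i)2^{-i}=4/\Sigma.$$
It remains to choose $j_1$ large and then $j_2$ large. ∎

To pass from seven variables to $m$, we hide the symmetries in a small perturbation of a given tuple. For $B\ge1$, fix an odd real polynomial $\psi_B$ with $\psi_B(1)=1$ and $|\psi_B|\le1$ on $[-B,B]$. One choice is
$$\psi_B(t)=\sin\big(l\arcsin(t\sin\tfrac\pi{2l})\big),$$
where $l$ is odd and $B\sin\frac\pi{2l}\le1$.

**Lemma 4.** *Let $X\in K$ and $\varepsilon>0$. There are self-adjoint polynomials $D=(D_1,\dots,D_7)$ in $x_1,\dots,x_m$, with $\|D_i\|_K\le1$, that have the following property. For every $7$-tuple $S$ of symmetries of any size, some $Y\in K$ satisfies $\|Y-X\otimes I\|<\varepsilon$ and $D(Y)=I'\otimes S$, for suitable identity matrices $I,I'$.*

*Proof.* Replacing $X$ by $X\otimes I_7$ and changing basis, we may assume that its size is at least $7$ and that $X_1$ is diagonal. Choose a Hermitian tuple $A$ with $\|A\|<1$ and $\|A-X\|<\varepsilon/2$, such that $A_1$ is diagonal with distinct diagonal entries and $A_2$ has no zero entries. Fix $0<\delta<\min(\varepsilon/2,1-\|A\|)$. Given $S$, define
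$$Y_2=A_2\otimes I+\delta\sum_{i=1}^7e_{ii}\otimes S_i,\qquad Y_j=A_j\otimes I\quad(j\ne2).$$

Lagrange interpolation gives real polynomials $E_{aa}$ in $x_1$ with $E_{aa}(A_1)=e_{aa}$. For $a\ne b$, put $E_{ab}=E_{aa}x_2E_{bb}/(A_2)_{ab}$. Then $E_{ab}^*=E_{ba}$ and $E_{ab}(Y)=e_{ab}\otimes I$. The self-adjoint polynomials
$$D_i^0=\delta^{-1}\sum_aE_{ai}\big(x_2-(A_2)_{ii}\big)E_{ia}$$
do not depend on $S$, and $D_i^0(Y)=I'\otimes S_i$. Take $D_i=\psi_B(D_i^0)$ with $B\ge\max(1,\|D_i^0\|_K)$. ∎

We refer to the hypotheses of parts 2 and 4 of Theorem A as *the Lipschitz case* and *the width case*.

**Lemma 5.** *In either case, let $X\in K$, $\varepsilon>0$ and $M\ge1$. There are $Y\in K$ with $\|Y-X\otimes I\|<\varepsilon$ and a self-adjoint polynomial $q$ such that*
$$q(Y)=0,\qquad\|q\|_K\le1,\qquad q=1\text{ on all complex tuples of size at most }M.$$
*Moreover, for every $N$, we have $\operatorname{Lip}_N(q)\le L_N/4$ in the Lipschitz case, and $\|q\|\le2$ on $T_N(\rho_N)$ in the width case.*

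*Proof.* The order of the choices matters. First take $D$ from Lemma 4, and let $C_D$ be a Lipschitz constant for $D$ on $\{\|Z\|\le2\}$. In the width case, enlarge $M$ so that $M\ge16$ and
$$\rho_N\le1,\qquad C_D\rho_N\le\omega_N/100\qquad(N>M).$$
Next take $g$ from Lemma 2, and let $B\ge1$ bound it on contractions. Finally take $P$ from the corresponding part of Lemma 3, with $\eta$ small. Below, $C$ denotes constants independent of $P$, $\eta$ and $N$.

Define
$$h=\tfrac12\big(gP+(gP)^*\big),\qquad q=1-\psi_B(h\circ D)^2.$$
Then $0\le q\le1$ on $K$, and $q=1$ at sizes up to $M$. For large $k$, Lemma 2 gives $h(S^{(k)})=1$. The tuple $Y$ supplied by Lemma 4 for $S^{(k)}$ therefore satisfies $q(Y)=0$.

In the Lipschitz case, $P(0)=0$, so $\|P\|\le\eta L_N$ on contractions of size $N$. The product rule shows that $h$ is $C\eta L_N$-Lipschitz there. Since $\|h\|\le B$ on contractions, $\operatorname{Lip}_N(q)\le C\eta L_N$.

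In the width case, let $N>M$, $A\in K_N$ and $\|Z-A\|<\rho_N$. Put $W=D(A)$ and $W'=D(Z)$, so that $\|W'-W\|\le\omega_N/100$. Lemma 3 gives
$$\|(gP)(W')-(gP)(W)\|\le C\|P(W')-P(W)\|+C\omega_N\|P(W)\|\le C\eta.$$
The same holds with $W'^*$ in place of $W'$, so $\|h(W')-h(W)\|\le C\eta$. For small $\eta$ we obtain $\|h(W')\|\le B+1$, and hence $\|q(Z)-q(A)\|\le C\eta$.

In both cases a sufficiently small $\eta$ gives the assertion. ∎

## 3. Divergence and convergence of the norm and trace

We begin with the examples.

*Proof of Theorem A, parts 2 and 4.* Choose a countable subset of $K$ that is dense in each $K_N$. Let $(X_j,t_j)_{j\ge1}$ list all pairs consisting of a point of this subset and an element of $\{0,1\}$, each pair infinitely often.

Starting from $F_0=0$, we construct polynomials $F_j$ with $0\le F_j\le1$ on $K$, tuples $Y_j$, and strictly increasing integers $M_j$. At step $j$, choose $M_j$ at least as large as the sizes of $Y_1,\dots,Y_{j-1}$, subject to one more condition.

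- In the Lipschitz case, require $\sup_N\operatorname{Lip}_N(F_{j-1})\le L_{M_j}/2$. This is possible because divergence of (1) forces $L_N\to\infty$.
- In the width case, require $\|F_{j-1}-t_j\|\le2$ on $T_N(\rho_N)$ for all $N>M_j$. This is possible because $\rho_N\to0$.

Apply Lemma 5 to $X_j$, $1/j$ and $M_j$, obtaining $Y_j$ and $q_j$. Put
$$F_j=t_j+q_j(F_{j-1}-t_j)q_j=q_jF_{j-1}q_j+t_j(1-q_j^2).\tag{6}$$
Then $0\le F_j\le1$ on $K$ and $F_j(Y_j)=t_j$. Also $F_j=F_{j-1}$ on all complex tuples of size at most $M_j$.

Thus $f=\lim F_j$ vanishes at sizes up to $M_1$, and equals the polynomial $F_j$ at sizes $M_j<N\le M_{j+1}$. It is an entire nc function. It is wild because $f(Y_j)=t_j$ and $\|Y_j-X_j\otimes I\|<1/j$.

Let $M_j<N\le M_{j+1}$. In the Lipschitz case, the three factors of $q_j(F_{j-1}-t_j)q_j$ are contractions on $K$, so
$$\operatorname{Lip}_N(f)\le\operatorname{Lip}_N(F_{j-1})+2\operatorname{Lip}_N(q_j)\le L_N.$$
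In the width case, (6) gives $\|f\|\le1+2\cdot2\cdot2=9$ on $T_N(\rho_N)$. ∎

We now show that these examples are sharp. A *pointed tuple* $(X,\xi)$ consists of $X\in K_N$ and a unit vector $\xi\in\mathbb C^N$. Its *moments* are the numbers $\langle\mu(X)\xi,\xi\rangle$, where $\mu$ is a monomial. The next proof uses the conjugation argument of Combes and Thomas [CT73].

**Lemma 6.** *Let $f$ be an nc function and $n\ge1$. Suppose that $(X,\xi)$ and $(Y,\eta)$ have the same moments of degree less than $n$, and that their sizes add up to at most $d$. Then*
$$\Delta:=|\langle f(X)\xi,\xi\rangle-\langle f(Y)\eta,\eta\rangle|\le\frac{2\pi}n\operatorname{Lip}_d(f).$$
*If $f|_{K_d}$ has a holomorphic extension bounded by $B$ on $T_d(\rho)$, with $\rho\le1$, then $\Delta\le2Be^{-n\rho/4}$.*

*Proof.* Put $Z=X\oplus Y\oplus0\in K_d$ and $\zeta_\pm=(\xi,\pm\eta,0)$. For $0\le k<n$, let $E_k$ be the span of the vectors $\mu(Z)\zeta_+$ with $\deg\mu\le k$. Put $E_{-1}=0$ and $E_n=\mathbb C^d$. Let $Q_k$ be the projection onto $E_k\ominus E_{k-1}$. Then $Q_0\zeta_+=\zeta_+$, and the moment assumption says that $Q_n\zeta_-=\zeta_-$.

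Each $Z_i$ is Hermitian and maps $E_k$ into $E_{k+1}$ for $k<n$, so it is block tridiagonal. Write $Z=Z^-+Z^0+Z^+$, where $Z^+=\sum_kQ_{k+1}ZQ_k$ and $Z^-=(Z^+)^*$ have norm at most $1$. For $t\in\mathbb C$, define
$$Z(t)=e^{-it}Z^-+Z^0+e^{it}Z^+.$$
For real $t$, this is the conjugate of $Z$ by the unitary $\sum_ke^{ikt}Q_k$. Hence
$$\varphi(t):=\langle f(Z(t))\zeta_+,\zeta_-\rangle=e^{int}\varphi(0),\qquad|\varphi(0)|=\Delta.$$
Since $\|Z(t)-Z\|\le2|t|$ for real $t$ and $\|\zeta_\pm\|^2=2$, taking $t=\pi/n$ proves the first bound.

For complex $|t|\le\rho/4$ we have $\|Z(t)-Z\|\le2(e^{|t|}-1)<\rho$. Under the second hypothesis, $\varphi$ is therefore holomorphic and bounded by $2B$ on this disc. The identity $\varphi(t)=e^{int}\varphi(0)$ persists there, and we take $t=-i\rho/4$. ∎

*Proof of Theorem A, parts 1 and 3.* Let $\Delta(n)$ be the supremum of $\Delta$ in Lemma 6 with $d=m^{4n}$. We claim that
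$$\sum_{k\ge0}\Delta(2^k)<\infty.\tag{7}$$
In part 1 this follows from Lemma 6 and (3). In part 3 we may assume $\rho_N\le1$. For $n=2^k$ and $d=m^{4n}$,
$$\frac{n\omega_d}4=\frac{\log k+O(1)}{16\log m}.$$
Thus $\Delta(2^k)=O(k^{-a})$ for some $a>1$, and (7) follows. Since (7) passes to the real and imaginary parts of $f$, we may now assume that $f$ has Hermitian values.

For a pointed tuple $(X,\xi)$, let $X^{[n]}$ be the compression of $X$ to
$$\operatorname{span}\{\mu(X)\xi:\deg\mu\le n\}.$$
Its size is at most $m^{n+1}$, and it has the same moments as $X$ up to degree $n$. The sizes of $X^{[n]}$ and $X^{[2n]}$ add up to at most $m^{4n}$. For large $n$, the tuple $X^{[n]}$ is a direct summand of $X$. Telescoping therefore gives, for $n=2^j$,
$$|\langle f(X)\xi,\xi\rangle-\langle f(X^{[n]})\xi,\xi\rangle|\le\varepsilon_j:=\sum_{k\ge j}\Delta(2^k).$$
The moments of degree at most $2n+1$ determine $(X^{[n]},\xi)$ up to unitary equivalence. So if two pointed tuples, *of any sizes*, share these moments, then
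$$|\langle f(X)\xi,\xi\rangle-\langle f(Y)\eta,\eta\rangle|\le2\varepsilon_j.\tag{8}$$

Let $\mathscr P_j$ be the real space of self-adjoint polynomials of degree at most $2n+1$, and fix $X\in K_N$. By duality, the distance from $f(X)$ to $\{p(X):p\in\mathscr P_j\}$ equals $\operatorname{Tr}(Af(X))$ for some Hermitian $A$ of trace norm at most $1$ that annihilates this subspace. In particular $\operatorname{Tr}A=0$, so $A=c(\sigma-\sigma')$ with density matrices $\sigma,\sigma'$ and $0\le c\le\frac12$.

Realize $\sigma$ and $\sigma'$ as vector states of $X\otimes I_N$. They have the same moments up to degree $2n+1$, so (8) shows that the distance is at most $\varepsilon_j$. Thus the closed sets
$$\mathcal C_X=\{p\in\mathscr P_j:\|p(X)-f(X)\|\le\varepsilon_j\}$$
are nonempty. They have the finite intersection property, because $\mathcal C_X\cap\mathcal C_Y=\mathcal C_{X\oplus Y}$.

No nonzero polynomial vanishes on all of $K$, and $\mathscr P_j$ is finite-dimensional. So evaluation at a suitable direct sum $X$ is injective on $\mathscr P_j$, and the corresponding $\mathcal C_X$ is compact. Hence some $p$ lies in every $\mathcal C_X$, that is, $\|f-p\|_K\le\varepsilon_j$. Since $\varepsilon_j\to0$, the function $f$ is tame. ∎

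## 4. Divergence of the norm and trace for GUE matrices

Let $\mathscr E$ consist of the functions on complex matrix tuples that are limits of polynomials, uniformly on each ball $\{\|Z\|\le R\}$ over all sizes. This is a $*$-algebra closed under the exponential. Its elements are entire and tame. By Cauchy's estimate they satisfy $\operatorname{Lip}(f):=\sup_N\operatorname{Lip}_N(f)<\infty$.

The weighted product of identities in the next proof is taken from Pascoe [Pas19]. We also use that the reduced free product $C^*(s)$ is simple for $m\ge2$ [Avi82], and that $p\mapsto p(s)$ is injective on polynomials, as the Fock space model shows.

**Lemma 7.** *There are sets $G_n=\{Z:\|Z\|<n,\ \|g_n(Z)\|<\delta_n\}$, where $\delta_n>0$ and $g_n$ is a polynomial vanishing at sizes up to $n$, and self-adjoint $r_\ell\in\mathscr E$, such that:*

1. *$0\le r_\ell\le1$ on $K$, and $\|r_\ell(s)\|\le e^{-\ell}$;*
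2. *$r_\ell\to1$ uniformly on each $G_n$;*
3. *for each $M$, we have $r_\ell=1$ at sizes up to $M$ once $\ell$ is large.*

*Proof.* The polynomials vanishing at sizes up to $n$ form a nonzero $*$-ideal. By simplicity, its image is dense in $C^*(s)$. So it contains a self-adjoint $g_n$ with $\|g_n(s)-1\|<\frac12$. Put
$$\gamma_{k,n}=\max\Big(1,\sup_{\|Z\|\le n}\|g_k(Z)\|\Big),\qquad\kappa_k=\frac{2^{-k}}{1+\log\gamma_{k,k}}.$$
Then $\sum_{k\ge1}\kappa_k\le1$, and $A_n=\sum_k\kappa_k\log\gamma_{k,n}$ is finite for each $n$. Define $\delta_n\in(0,1)$ by $\delta_n^{\kappa_n}e^{A_n}=\frac14$, and set
$$h_\ell=\prod_{k\ge1}g_k^{\lfloor\ell\kappa_k\rfloor},\qquad r_\ell=\exp(-\ell4^\ell h_\ell^*h_\ell).$$
The product is finite and is taken in increasing order of $k$.

We have $\|h_\ell(s)^{-1}\|\le2^\ell$, which gives the first assertion. On $G_n$, both $h_\ell$ and $h_\ell^*$ have norm at most $e^{\ell A_n}\delta_n^{\ell\kappa_n-1}=4^{-\ell}/\delta_n$, which gives the second. The third holds as soon as $\ell\kappa_M\ge1$. ∎

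*Proof of Theorem B, part 1.* Let $t_j$ alternate between $0$ and $1$. Start with $F_0=0$ and $N_0=2$. Define $F_j\in\mathscr E$ by (6) with $q_j=r_\ell$, where $\ell\ge j$ is so large that
$$\|F_j-F_{j-1}\|\le2^{-j}\quad\text{on }G_1\cup\dots\cup G_{N_{j-1}}.$$
Since $q_j$ is tame, [HT05] provides a deterministic $N_j>N_{j-1}$ such that, with probability at least $1-2^{-j}$,
$$X^{(N_j)}\in K\quad\text{and}\quad\|q_j(X^{(N_j)})\|\le2^{-j}.$$

The $F_j$ converge uniformly on each $G_n$ to a function $f$ that is bounded there. These sets cover all matrix tuples, so $f$ is free holomorphic. Also $0\le f\le1$ on $K$. As $K_{N_j}\subseteq G_{N_j}$, on the event above we have
$$\|f(X^{(N_j)})-t_j\|\le4^{-j}+\sum_{i>j}2^{-i}.$$
The Borel–Cantelli lemma gives (2). ∎

For part 2, a quantum expander built from the sample replaces the tuple of Lemma 2. Let $\Pi$ be the projection onto $N^{-1/2}\sum_ke_k\otimes e_k\in\mathbb C^N\otimes\mathbb C^N$. Hastings [Has07] proved that, for independent Haar unitaries $U_1,U_2$ of size $N$,
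$$\Big\|\frac14\sum_{U\in\{U_1,U_1^*,U_2,U_2^*\}}\overline U\otimes U-\Pi\Big\|\longrightarrow\frac{\sqrt3}2\quad\text{in probability}.\tag{9}$$

Let $\Theta$ be the distribution function of $s_1$. Fix a real polynomial $\vartheta$ with $|\vartheta-2\pi\Theta|\le\frac1{200}$ on $[-1,1]$. Put $v_a=\exp(i\vartheta(x_a))$ and $V=\{v_1,v_1^*,v_2,v_2^*\}$, and let $\Lambda\ge1$ bound $\operatorname{Lip}(v)$ for $v\in V$. For $X,Y\in K$, define the Hermitian contraction
$$\Phi_X(Y)=\frac14\sum_{v\in V}\overline{v(X)}\otimes v(Y).$$
Call $X\in K_N$ *expanding* if $\|\Phi_X(X)-\Pi\|\le0.9$.

**Lemma 8.** *Almost surely, $X^{(N)}$ is expanding for infinitely many $N$.*

*Proof.* We use the coupling of Collins and Male [CM14]. For $a=1,2$, write $X_a^{(N)}=W\operatorname{diag}(\lambda_k)W^*$, with increasing eigenvalues and an independent Haar unitary $W$. Let $0\le\theta_1\le\dots\le\theta_N<2\pi$ be the eigenangles of a further independent Haar unitary, and put $U_a=W\operatorname{diag}(e^{i\theta_k})W^*$. Doing this independently for $a=1,2$ gives independent Haar unitaries.

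Both empirical distribution functions converge uniformly in probability to their continuous limits. Hence $\max_k|2\pi\Theta(\lambda_k)-\theta_k|\to0$ in probability. With probability tending to one, we therefore have $X^{(N)}\in K$ and $\|v_a(X^{(N)})-U_a\|\le0.01$ for $a=1,2$.

Since $\sqrt3/2+0.02<0.9$, (9) shows that $X^{(N)}$ is expanding with probability tending to one. Events whose probabilities tend to one occur infinitely often almost surely. ∎

The separation of an expander from smaller tuples in the next lemma is in the spirit of Pisier [Pis14].

**Lemma 9.** *For large $N$ and every expanding $X\in K_N$, there is a self-adjoint $b\in\mathscr E$ with*
$$0\le b\le2\text{ on }K,\qquad\operatorname{Lip}(b)\le401\Lambda\log N,\qquad\|b(X)-1\|\le N^{-1}.$$
*For $d\le N/2$, both the supremum norm and the Lipschitz constant of $b$ on $K_d$ are at most $N^{-1}$.*

*Proof.* Put $n=\lceil100\log N\rceil$ and
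$$b(Y)=N(\operatorname{Tr}\otimes\operatorname{id})\big(\Phi_X(Y)^{2n}\big).$$
The map $N(\operatorname{Tr}\otimes\operatorname{id})$ has norm $N^2$ and sends $\Pi$ to $1$. Since $\Phi_X(X)\Pi=\Pi$, we have $\|\Phi_X(X)^k-\Pi\|\le0.9^k$. Thus $\|b(X)-1\|\le N^20.9^{2n}\le N^{-1}$.

Let $\alpha,\beta$ run over the $4^n$ formal products of $n$ elements of $V$. For $Y\in K$, the column $R(Y)=(2^{-n}\alpha(Y))_\alpha$ is an isometry, and
$$b(Y)=R(Y)^*(\Gamma\otimes I)R(Y),\qquad\Gamma_{\alpha\beta}=N4^{-n}\overline{\operatorname{Tr}(\alpha(X)^*\beta(X))}.$$
The Gram matrix $\Gamma$ is positive. Writing $\|\cdot\|_2$ for the Hilbert–Schmidt norm, we have
$$\|\Gamma\|=N\sup_{\|A\|_2=1}4^{-n}\sum_\alpha|\operatorname{Tr}(A^*\alpha(X))|^2=N\sup_{\|A\|_2=1}\operatorname{Tr}\big((\overline A\otimes A)^*\Phi_X(X)^n\big).$$
The matrix $\overline A\otimes A$ has trace norm at most $N$, and its pairing with $\Pi$ is $1/N$. Hence $\|\Gamma\|\le1+N^20.9^n\le2$, so $0\le b\le2$ on $K$. As $R$ is $n\Lambda$-Lipschitz, $\operatorname{Lip}(b)\le4n\Lambda$.

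Now let $Y\in K_d$ with $d\le N/2$. Regard $\Phi_X(Y)$ as the map $A\mapsto\frac14\sum_vv(Y)Av(X)^*$ on $d\times N$ matrices. Let $\|A\|_2=1$, and let $U,U'$ be unitaries of sizes $N$ and $d$. The singular value decomposition of $A$ and the Cauchy–Schwarz inequality give
$$|\operatorname{Tr}(A^*U'AU^*)|^2\le\operatorname{Tr}(|A|U|A|U^*)\operatorname{Tr}(|A^*|U'|A^*|U'^*)\le\operatorname{Tr}(|A|U|A|U^*).$$
Averaging over $V$ and using $\operatorname{rank}A\le d$, we obtain
$$|\langle\Phi_X(Y)A,A\rangle|^2\le\langle\Phi_X(X)|A|,|A|\rangle\le0.9+0.1\frac{(\operatorname{Tr}|A|)^2}N\le0.95.$$
Thus $\|\Phi_X(Y)\|^2\le0.95$ throughout $K_d$. It follows that $\|b(Y)\|\le N^20.95^n$. Telescoping the power gives $\operatorname{Lip}_d(b)\le2n\Lambda N^20.95^{n-1}$. Since $0.95^n\le N^{-5}$, both bounds are at most $N^{-1}$ for large $N$. ∎

*Proof of Theorem B, part 2.* Fix a sample that converges strongly to $s$ and is expanding infinitely often. Put $L_d=2000\Lambda\log(2d)$.

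Given $M$ and $\varepsilon>0$, take $g=1-r_\ell$ from Lemma 7, with $\ell$ so large that $g$ vanishes at sizes up to $M$ and $2e^{-\ell}<\varepsilon$. For a large $N>M$ with $X^{(N)}$ expanding, take $b$ from Lemma 9 and put
$$q=1-gbg.$$
Then $q$ is self-adjoint, $\|q\|_K\le1$, and $q=1$ at sizes up to $M$. Since $g$ is tame, $\|q(X^{(N)})\|<\varepsilon$ if $N$ is large enough. Moreover,
$$\operatorname{Lip}_d(q)\le\begin{cases}(2\operatorname{Lip}(g)+1)/N&\text{if }d\le N/2,\\4\operatorname{Lip}(g)+401\Lambda\log N&\text{if }d>N/2.\end{cases}$$
For large $N$, this is at most $L_d/4$ for every $d$.

Now repeat the recursion (6) in the Lipschitz case, with alternating $t_j$. At step $j$, use the function $q$ just constructed, with $M=M_j$ and $\varepsilon=1/j$, in place of Lemma 5. Let $Y_j=X^{(N_j)}$ be the corresponding tuple from the sample. As before, the limit $f$ is entire, $0\le f\le1$ on $K$, and $\operatorname{Lip}_d(f)\le L_d$ for all $d$. Finally, (6) gives $\|f(X^{(N_j)})-t_j\|\le j^{-2}$, which proves (2). ∎

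We close with two remarks on the scope of these results.

First, the wild functions of Theorem A are polynomial at each size and respect similarities, but they cannot be free holomorphic. Boundedness on a free neighbourhood of $X$ would give, by Cauchy's estimate, continuity at $X\otimes I$ uniformly in the size of $I$. Part 1 of Theorem B shows that the stronger notion of analyticity still does not preserve strong convergence.

Second, part 2 of Theorem B limits the simultaneous statement in Corollary 1, since its function depends on the sample. For a function fixed before the GUE matrices are drawn, part 1 shows that some further hypothesis is needed, and convergence of (1) is a sufficient one. We do not know the optimal growth of the Lipschitz constants in that setting.
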